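# Relative Edge Density of the Underlying Graphs of Proportional-Edge Proximity Catch Digraphs: A Derivation by Truncated Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

For uniform data in a triangle, Ceyhan (2009) showed that the relative edge densities of the AND- and OR-underlying graphs of a proportional-edge proximity catch digraph are asymptotically normal, with explicit means and variances. His derivation lists the possible shapes of two random polygons, and the list depends on the expansion parameter. We give a shorter proof that needs no such list. In barycentric coordinates, both conditional edge probabilities come from one quadratic spline. Asymptotic normality follows at once, and squaring the spline gives the variances of both graphs for every value of the parameter. The calculation also corrects one piece of the variance printed for the AND-underlying graph.

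*Keywords:* barycentric coordinates; complete spatial randomness; random graphs and digraphs; spline; $U$-statistic

## 1 Introduction

Segregation and association between two classes of points can be tested with graphs built from the data. Such a test requires the null distribution of a graph statistic in explicit form. The purpose of this article is to obtain that distribution, by a short route, for the relative edge density of two graphs derived from a proportional-edge proximity catch digraph (PCD).

PCDs generalize the class cover catch digraphs of Priebe et al. (2001). The proportional-edge family, which has an expansion parameter $r\ge1$, is due to Ceyhan and Priebe (2005), and its arc density was treated by Ceyhan et al. (2006). Ceyhan (2009) introduced the edge densities of its AND- and OR-underlying graphs and gave their limit laws in his Theorem 3.2; see also Ceyhan (2010, 2016), where the first graph is called the reflexivity graph. His variances are rational functions of $r$ on each of eleven intervals. The 2009 report derives them on one interval, through 14 polygonal cases for one graph and 17 for the other, and states that the other intervals are similar. We know of no shorter derivation in the literature.

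We keep Ceyhan's reduction to $U$-statistics, and we use the barycentric description of vertex regions given by Manukyan and Ceyhan (2017). Writing the volume cut from a simplex in terms of truncated powers is classical (Curry and Schoenberg (1966)). The new step is to apply this device to the event that two points are joined by *no* arc. Its conditional probability is a sum of two values of one spline, and it determines the edge probabilities of both graphs. The moments are then computed term by term, so the terms never have to be overlaid into cases. The eleven intervals emerge at the end, from the signs of the truncated powers.

We define the graphs and derive the spline in Section 2, prove the limit theorem in Section 3, and discuss the method in Section 4. The Appendix lists the terms of the variance and carries out the integrations.

## 2 Relative Edge Density of Underlying Graphs

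### 2.1 Preliminaries

Let $X_1,\dots,X_n$ be independent and uniform on a triangle $T$, and let each point $X\in T$ have a proximity region $N(X)\subseteq T$. The PCD has an arc from $X_i$ to $X_j$ when $X_j\in N(X_i)$. Two points are adjacent in the *AND-underlying graph* when both arcs between them are present, and in the *OR-underlying graph* when at least one is. The *relative edge densities* $\rho_n^{\rm and}$ and $\rho_n^{\rm or}$ are the numbers of edges divided by $\binom n2$.

For either graph, let $\kappa_{ij}$ indicate that $X_i$ and $X_j$ are adjacent. Let $g(X)$ be the probability that an independent uniform point $Z$ is adjacent to $X$. Then
$$\mu:=\mathbf E\,\kappa_{12}=\mathbf E\,g,\qquad \nu:=\mathbf{Cov}[\kappa_{12},\kappa_{13}]=\mathbf{Var}\,g .$$
The density $\rho_n$ is a $U$-statistic with a bounded symmetric kernel, so the theorem of Hoeffding (1948) gives
$$\sqrt n\,(\rho_n-\mu)\xrightarrow{\mathcal L}\mathcal N(0,4\nu).\tag{1}$$
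This is the only outside result we use.

### 2.2 Proportional-Edge Proximity Maps

The segments from the centroid of $T$ to the edge midpoints divide $T$ into vertex regions $R_1,R_2,R_3$. Let $U_i$ be the affine function that is $0$ at the $i$th vertex and $1$ on the opposite edge. Then $U_1+U_2+U_3=2$, and $R_i$ is the set on which $U_i$ is the smallest of the three. The proportional-edge region with parameter $r\ge1$ is
$$N(X)=\{Z\in T:\ U_i(Z)\le r\,U_i(X)\}\qquad\text{for }X\in R_i .$$
For a uniform point, $(U_1,U_2)$ has density $2$ on $\{U_1,U_2\le1\le U_1+U_2\}$, so the shape of $T$ plays no role.

By symmetry we condition on $X\in R_1$ from now on. Put
$$s=1/r,\quad u=s^2,\qquad p=r\,U_1(X),\quad q=s\,U_2(X),\quad q'=s\,U_3(X)=2s-up-q .$$
Then $(p,q)$ has density $6$ on the quadrilateral
$$Q=\{up\le q\le s,\ \ up\le q'\le s\}.$$
A prime always denotes the exchange of $q$ and $q'$, which preserves $Q$ and area. We write $t_\pm=\max(\pm t,0)$ and $t_\pm^k=(t_\pm)^k$, and we abbreviate
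$$x=p+q-1,\quad y=q-\tfrac12,\quad z=q-p,\quad v=q+\tfrac p2-1,\quad w=q-\tfrac23 .$$

### 2.3 The Conditional Edge Probabilities

**Lemma 2.1.** *Let $F(q)=q^2-4y_+^2+3w_+^2$ and*
$$K(p,q)=\begin{cases}F(q),&p\le\frac12,\\ q^2-x_+^2-2y_+^2-z_+^2+3w_+^2,&\frac12\le p\le\frac23,\\ q^2-x_+^2-2y_+^2+2v_+^2,&\frac23\le p\le1,\\ 0,&p\ge1.\end{cases}$$
*Then*
$$1-g_{\rm or}=K(p,q)+K(p,q'),\tag{2}$$
$$g_{\rm and}=(1-g_{\rm or})+\min(p,1)^2-F(up)-F(q)-F(q').\tag{3}$$

**Proof:** The section of $R_2\cap\{U_1>p\}$ at height $U_2=t\ge0$ is the interval
$$\max(p,t,1-t)<U_1<\min(1,2-2t).$$
Its length is continuous and piecewise linear in $t$. A change of slope by $c$ at $t=\tau$ adds $c(q-\tau)_+^2$ to twice the area below height $q$. Reading off the changes of slope gives
$$K(p,q)=\Pr\big(Z\in R_2,\ U_1(Z)>p,\ U_2(Z)<q\big).$$
In particular, $F(q)=\Pr(Z\in R_j,\ U_j(Z)<q)$ for each $j$.

Now $Z\notin N(X)$ means $U_1(Z)>p$. For $Z\in R_j$, the event $X\notin N(Z)$ means $U_j(Z)<sU_j(X)$. These two events are incompatible when $j=1$, since $up\le p$. The cases $j=2,3$ give (2). Finally, $g_{\rm and}+g_{\rm or}$ is the sum of
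$$\Pr(Z\in N(X))=\min(p,1)^2\quad\text{and}\quad\Pr(X\in N(Z))=1-F(up)-F(q)-F(q'),$$
which gives (3). $\blacksquare$

## 3 Null Distribution of Relative Edge Density

We write $[c_0,c_1,\dots,c_k]$ for the polynomial $c_0+c_1s+\dots+c_ks^k$.

**Theorem 3.1. Asymptotic Normality** (Ceyhan (2009)): *For $r\in(1,\infty)$ in the AND case, and for $r\in[1,\infty)$ in the OR case, we have $\nu>0$ and*
$$\sqrt n\,(\rho_n-\mu)\big/\sqrt{4\nu}\xrightarrow{\mathcal L}\mathcal N(0,1).$$
*The means are*
$$\mu_{\rm or}=\begin{cases}
\dfrac{47r^6-195r^5+860r^4-846r^3-108r^2+720r-256}{108r^2(r+1)(r+2)},&1\le r<\frac43,\\[2mm]
\dfrac{175r^5-579r^4+1450r^3-732r^2-536r+672}{216r(r+1)(r+2)},&\frac43\le r<\frac32,\\[2mm]
-\dfrac{3r^8-7r^7-30r^6+84r^5-264r^4+304r^3+144r^2-368r+96}{8r^4(r+1)(r+2)},&\frac32\le r<2,\\[2mm]
\dfrac{r^5+r^4-6r+2}{r^4(r+1)},&r\ge2,\end{cases}\tag{4}$$
$$\mu_{\rm and}=2\mu_{\rm arc}-\mu_{\rm or},\qquad
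\mu_{\rm arc}=\begin{cases}\frac{37}{216}r^2,&1\le r<\frac32,\\ -\frac18r^2+4-8s+\frac92s^2,&\frac32\le r<2,\\ 1-\frac32s^2,&r\ge2.\end{cases}\tag{5}$$
*For $r\ge2$ the variances are*
$$\begin{aligned}
\nu_{\rm and}&=\frac{u\,[30,90,-127,-621,320,1568,-858,-1370,909,295,-292,44,6,-2]}{15(2-u)(1+s)^3},\\
\nu_{\rm or}&=\frac{2u^3\,[180,-48,-648,396,214,-190,39,-4,1]}{15(2-u)(1+s)^2}.
\end{aligned}\tag{6}$$
*For $1\le r<2$ they are*
$$\nu_{\rm and}=\sum_{i=1}^5\Theta_i\Big|_{\theta=1}-\mu_{\rm and}^2,\qquad \nu_{\rm or}=\sum_{i=1}^5\Theta_i\Big|_{\theta=0}-(1-\mu_{\rm or})^2,\tag{7}$$
*with the piecewise rational functions $\Theta_i$ of Appendix 1.*

**Proof:** By Lemma 2.1, both functions $g$ are continuous on $Q$. By (1), the limit law therefore follows once $g$ is shown to be nonconstant.

For $p\le\frac12$, (3) reads $g_{\rm and}=(1-u^2)p^2$, which is nonconstant if $r>1$. The function $1-g_{\rm or}$ equals $2F(s)$ at the vertex $(0,s)$ of $Q$. At the vertex $(r/2,s)$ it is at most $F(s)+F(s/2)$. This is smaller, because $F$ is nondecreasing and is strictly increasing on $[0,\frac23]$.

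By exchangeability, $\mu_{\rm and}+\mu_{\rm or}$ is twice the arc probability. Since $\Pr(p\le t)=3F(st)$, that probability is
$$\mathbf E\min(p,1)^2=\int_0^12t\,\{1-3F(st)\}\,dt=\mu_{\rm arc},$$
which proves (5). Formulas (4), (6) and (7) are obtained by integrating (2) and (3), as is done in Appendix 2. $\blacksquare$

**Remark 3.2. Comparison with the printed formulas:** Formulas (4)–(6) are algebraically identical to those of Ceyhan (2009). Formula (7) gives the same covariances as his pieces $\vartheta_1,\dots,\vartheta_{10}$, without bringing the terms to a common denominator. The variances change form only at
$$r=\tfrac2{\sqrt3},\ \ \tfrac65,\ \ \sqrt5-1,\ \ \tfrac{6+2\sqrt2}7,\ \ \tfrac43,\ \ \tfrac{6+\sqrt{15}}7,\ \ \tfrac32,\ \ \tfrac{1+\sqrt5}2,\ \ 1+\tfrac1{\sqrt2},\ \ 2,$$
which are the endpoints of his eleven intervals.

The report has two misprints here. First, it sets $\vartheta_5^{\rm and}=\vartheta_6^{\rm and}$, whereas the correct relation is $\vartheta_6^{\rm and}=\vartheta_7^{\rm and}$: by (7), $\nu_{\rm and}$ changes form at $\frac43$ and not at $(6+\sqrt{15})/7$. Second, a plus sign is missing before $281r^{24}$ in $\vartheta_9^{\rm and}$.

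As a check, which the proof does not use, we evaluated each rational piece of (7) and its printed counterpart at the test value $r=\frac12$. After these two corrections, all pairs agree to within $10^{-7}$. $\square$

## 4 Discussion and Conclusions

The limit law and the positivity of the variances need only Lemma 2.1. The explicit constants still require polynomial algebra, but one list of integrals serves both graphs throughout $1\le r<2$, and three integrals give the second moments for $r\ge2$.

The method also explains why the variances have more pieces than the means. A single truncated square produces breakpoints only at $r=\frac43,\frac32,2$. The other seven come from products of two truncated squares, which do not occur in a first moment.

# APPENDIX

Throughout, $\theta=0$ in the OR case and $\theta=1$ in the AND case. We put $\bar\theta=1-\theta$ and $\epsilon=2\theta-1$.

## Appendix 1: The Terms of the Variance for $1\le r<2$

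Let $h=s-\frac12$, $d=s-\frac23$, $f=s-\frac34$, and
$$a_1=2s-1-\tfrac u2,\qquad a_2=a_1-\tfrac16,\qquad a_3=s-\tfrac1{1+s},\qquad a_4=2s-\tfrac76-\tfrac{2u}3 .$$
A term whose truncated power vanishes is zero, even if its denominator also vanishes. Then

$$\Theta_1=\frac{\pi_1}{19440s^4}+\frac{u\,\pi_2}{960}+\frac{d_-^3\,\pi_3}{45s^4},$$

$$\begin{aligned}\Theta_2={}&\frac{(1-s)^7\pi_4}{480(1+s)^3}+\frac{(a_1)_-^6}{15}\Big(\frac1{2-u}-\frac{4\epsilon}{1-u}-\frac2u\Big)+\frac{2(1-u)^3(a_3)_-^6}{15u}\\
&+\bar\theta\,\mathbf I(d>0)\Big(\frac{(1-s)^7[107,-336,294,-48,3]}{480(1+s)}-\frac{2(a_2)_-^6}{5(1-u)}\Big),\end{aligned}$$

$$\Theta_3=\frac{h^3\pi_5}{240s^6}+\frac{2h^7\pi_6}{15s^4(1+2s)^3}+\frac{d_+^3\pi_7}{540s^6}+\frac{2f_+^4\pi_8}{3645s^6},$$

$$\begin{aligned}\Theta_4={}&\frac{4\bar\theta(4h^3-3d_+^3)^2}{3u}+\frac{(a_1)_+^6}{15}\Big(\frac{4-16\bar\theta}u-\frac{4\epsilon}{u+1}+\frac1{u+2}\Big)\\
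&+\frac{2\bar\theta(a_2)_+^6}5\Big(\frac2u-\frac1{u+1}\Big)+\frac{4\epsilon(a_4)_+^6}{5u(u+1)(2u-1)},\end{aligned}$$

$$\begin{aligned}\Theta_5={}&-\frac{16\theta f_+^4[9,24,-130,-192,359,216,-288]}{1215s^6}-\frac{4096f_+^6}{1215u}\\
&+\frac{(1-\theta r^2)(2-r)^3(4-2r-r^2)_+^6}{480r^4(2+r)^3(2-r^2)}-\frac{\theta(6-5r)_+^6}{7290r^4}\\
&+\frac{(4-3r^2)_+^5\{3r^2-4+\theta(3r^4+74r^2-144r+56)\}}{116640r^6}.\end{aligned}$$

In the OR case,
$$\begin{aligned}
\pi_1&=4[781,-6300,24718,-60750,97981,-99630,50850],\\
\pi_2&=[-684,3744,-5784,1536,2748,-1920,600,-96,7],\\
\pi_3&=6d\,[8,-24,74,-96,134,-60,9],\\
\pi_4&=[-91,182,344,-186,-225,36],\\
\pi_5&=-2[1,-18,143,-678,1928,-3648,5478,-4036,4360,-1888,112,32],\\
\pi_6&=2h\,[21,102,204,240,176,-160,128,128],\\
\pi_7&=2s^4[104,324,-300,3699,1822,-5229,3078,-1080],\\
\pi_8&=-6[9,24,272,-1032,1576,-1368,64].
\end{aligned}$$
In the AND case,
$$\begin{aligned}
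\pi_1&=[781,-12600,76076,-222660,401446,-486504,388980,-189288,44064],\\
\pi_2&=[-552,3312,-7980,9840,-6812,3072,-1100,240,-27],\\
\pi_3&=-[8,-108,472,-720,1040,-2160,2790,-2277,1296,-324],\\
\pi_4&=(1-s)[17,55,66,54,35,13],\\
\pi_5&=[1,-18,166,-1020,3956,-7560,9108,-7032,2260,152,0,-192,96,64],\\
\pi_6&=[-9,36,384,168,-908,-16,304,0,320,256,-256],\\
\pi_7&=-[4,-54,446,-2511,8452,-12798,7536,2088,-4160,-4608,13472,-15048,9504,-2160],\\
\pi_8&=[27,72,60,-3312,6516,-4752,2280,-192,-256].
\end{aligned}$$

## Appendix 2: Derivation of the Means and Variances in Theorem 3.1

Let $G=1-g_{\rm or}$ if $\theta=0$ and $G=g_{\rm and}$ if $\theta=1$, so that $\nu=\mathbf EG^2-(\mathbf EG)^2$. Double integrals are with respect to $dp\,dq$, and $\mathbf E=6\iint_Q$. Put $p_1=1/(1+s)$. The polynomial part of $G$ is given by
$$\begin{aligned}
P_1&=\bar\theta(q^2+q'^2)+\theta(1-u^2)p^2,\\
P_2&=2(1-p)(p+q+q'-1)+\theta\{(1-u^2)p^2-q^2-q'^2\},\\
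P_3&=\theta(1-u^2p^2-q^2-q'^2).
\end{aligned}$$
The form of $P_2$ comes from $x_+^2=x^2-x_-^2$ and $q^2-x^2+q'^2-x'^2=2(1-p)(p+q+q'-1)$.

### The Case $r\ge2$

Here $up,q,q'\le\frac12$, so $K=q^2-x_+^2$ for all $p\le1$. Therefore
$$G=P+x_-^2+x_-'^2,$$
where $P=P_2$ on the triangle $Q\cap\{p<1\}$ and $P=P_3$ on the rest of $Q$.

The part of $Q$ where $x<0$ is the triangle with vertices $(0,s)$, $(1-s,s)$, $(p_1,1-p_1)$. Its part with $q>q'$ is the triangle with vertices $(0,s)$, $(1-s,s)$, $(p_2,1-p_2)$, where $p_2=2(1-s)/(2-u)$. This smaller triangle and its mirror image form the set where both $x$ and $x'$ are negative. Integrating over these triangles and $Q$ gives the three terms of $\mathbf EG^2$:
$$\begin{aligned}
\mathbf EP^2&=\tfrac{2u}5\,\bar\theta\,[2,-12,22,-8,1]+\tfrac1{15}\,\theta\,[15,0,-69,-36,304,-360,221,-96,20],\\
\mathbf E[x_-^2(4P+2x^2)]&=\frac{2u(1-s)^3}{15(1+s)^3}\big\{\bar\theta(1+s)[-9,9,39,9,4,2]+\theta[-6,0,15,0,-9,0,1,0,-2]\big\},\\
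2\,\mathbf E[x_-^2x_-'^2]&=\frac{2u(1-s)^6(6+3u+u^2)}{15(2-u)}.
\end{aligned}$$
For $\theta=0$ we also get
$$\mathbf EG=\mathbf EP+2\,\mathbf Ex_-^2=u(4s-1-u)+\frac{u(1-s)^3}{1+s}.$$
This is the last line of (4). Subtracting $(\mathbf EG)^2$ from $\mathbf EG^2$ gives (6).

### The Case $1\le r<2$

Let $P$ equal $P_1,P_2,P_3$ on $p<\frac12$, $\frac12<p<1$, $p>1$, respectively. Put
$$\xi=x_-^2\,\mathbf I(p>\tfrac12),\qquad \eta=2\epsilon y_+^2,\qquad e=up-\tfrac12,$$
$$\phi=\begin{cases}\phi_1:=\bar\theta(3w_+^2-4y_+^2),&p<\frac12,\\ \phi_2:=\eta-z_+^2+3\bar\theta w_+^2,&\frac12<p<\frac23,\\ \phi_3:=\eta+2v_+^2-3\theta w_+^2,&p>\frac23.\end{cases}$$
On $Q$ we have $q\le2s-2up$, so $y,v,w\le0$ when $p\ge1$. Also $up\le\frac23$, so $F(up)=u^2p^2-4e_+^2$. Lemma 2.1 thus reads
$$G=P+\xi+\xi'+\phi+\phi'+4\theta e_+^2 .\tag{8}$$
On $Q$, $\xi$ vanishes unless $q<\frac12$, while $\phi$ and $e_+$ vanish unless $q>\frac12$. Squaring (8) and using the symmetry $q\leftrightarrow q'$ gives
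$$\begin{aligned}\mathbf EG^2={}&\mathbf EP^2+\mathbf E[\xi'(4P+2\xi'+2\xi+4\phi)]+\mathbf E[4P\phi+2\phi^2]\\&+\big\{2\,\mathbf E[\phi\phi']+8\theta\,\mathbf E[e_+^2(P+2\phi+2e^2)]\big\}.\end{aligned}\tag{9}$$
We show that these four terms are $\Theta_1$, $\Theta_2$, $\Theta_3$ and $\Theta_4+\Theta_5$, which proves (7).

Besides integration of polynomials, we use the beta integral. If $\alpha$ and $\beta$ are affine in $p$, and $\beta-\alpha$ has slope $c$, then
$$6\int_a^b\!\!\int_{\mathbb R}(q-\alpha)_+^2(\beta-q)_+^2\,dq\,dp=\frac15\int_a^b(\beta-\alpha)_+^5\,dp=\frac{(\beta-\alpha)_+^6}{30c}\bigg|_{p=a}^{p=b}.\tag{10}$$
Whenever $c=0$ occurs below, the integrand is zero.

**Step 1: The polynomial part.** We have
$$\mathbf EP^2=\mathbf EP_2^2+\mathbf E[(P_1^2-P_2^2)\,\mathbf I(p<\tfrac12)]+\mathbf E[(P_3^2-P_2^2)\,\mathbf I(p>1)].$$
The second region is the triangle with vertices $(0,s)$, $(\frac12,s)$, $(\frac12,s-\frac u2)$. The third is empty unless $d<0$, and then has vertices $(1,u)$, $(1,2s-2u)$, $(\frac{2r}3,\frac{2s}3)$. The three integrals are the three terms of $\Theta_1$.

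**Step 2: The terms containing $\xi'$.** Let $\alpha=2s-1+(1-u)p$, so that $-x'=q-\alpha$. The part of $Q$ where $\xi'\ne0$ is the triangle
$$\Delta=\{\tfrac12<p<p_1,\ \alpha<q<s\},$$
whose three vertices lie in $Q$. Since $p_1<\frac23$, we have $P=P_2$ and $\phi=\phi_2$ on $\Delta$.

Drop the term $w_+^2$ if $d\le0$, since it then vanishes. In the remaining terms of $\phi_2$, write $t_+^2=t^2-t_-^2$. The polynomial contribution is
$$6\iint_\Delta(q-\alpha)^2\big\{4P_2+2(q-\alpha)^2+8\epsilon y^2-4z^2+12\bar\theta\,\mathbf I(d>0)\,w^2\big\},$$
which gives the two terms of $\Theta_2$ with the factor $(1-s)^7$.

What remains is the expectation of $\xi'$ times
$$2x_-^2-8\epsilon y_-^2+4z_-^2-12\bar\theta\,\mathbf I(d>0)\,w_-^2 .$$
Apply (10) on $(\frac12,p_1)$ with the following data.

| term | $\beta$ | slope $c$ | $\beta-\alpha$ at $p=\frac12$ | $\beta-\alpha$ at $p=p_1$ |
|---|---|---|---|---|
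| $x_-^2$ | $1-p$ | $u-2$ | $-a_1$ | $\le0$ |
| $y_-^2$ | $\frac12$ | $u-1$ | $-a_1$ | $\le0$ |
| $z_-^2$ | $p$ | $u$ | $-a_1$ | $-a_3$ |
| $w_-^2$ (if $d>0$) | $\frac23$ | $u-1$ | $-a_2$ | $\le0$ |

The range $\alpha<q<\beta$ leaves $\Delta$ only in the third row, and only if $a_3<0$. The excess is the triangle $s<q<p<p_1$, on which $6\iint(q-\alpha)^2z^2=(3-3u+u^2)a_3^6/30$. Subtracting it from that row, we obtain the sixth powers in $\Theta_2$.

**Step 3: The terms containing $\phi$ alone.** Let $\Phi(t)=4Pt+2t^2$. Only $\frac12<q<s$ contributes to $\mathbf E\,\Phi(\phi)$. At such a height, $Q$ has the section $p_L<p<\min(p_R,q/u)$, where
$$p_L=\frac{s-q}u\le\frac12\le p_R=\frac{2s-q}{2u}\le1 .$$
Let $\tilde\phi_i$ be $\phi_i$ with the truncations removed. Define the following oriented integrals in $p$, taking $P=P_1$ in those that start at $p_L$ and $P=P_2$ in the others:
$$\begin{aligned}
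J_1&=\int_{p_L}^{1/2}\Phi(-4\bar\theta y^2)+\int_{1/2}^q\Phi(\eta-z^2)+\int_q^{p_R}\Phi(\eta),&
J_2&=\int_{2-2q}^{p_R}\{\Phi(\eta+2v^2)-\Phi(\eta)\},\\
J_3&=\int_{p_L}^{1/2}\Phi(\tilde\phi_1)+\int_{1/2}^{2/3}\Phi(\tilde\phi_2)+\int_{2/3}^{p_R}\Phi(\tilde\phi_3),&
J_4&=\int_{p_R}^{2/3}\{\Phi(\tilde\phi_3)-\Phi(\tilde\phi_2)\},\\
J_5&=\int_{q/u}^{p_R}\Phi(\eta).
\end{aligned}$$
The integral of $\Phi(\phi)$ over the section is then as follows.

- If $q<\frac23$, then $q\le p_R$, and the integral up to $p_R$ is $J_1$. We add $J_2$ when $2-2q<p_R$, that is, when $q>q_*:=2s/(1+2s)$. Note that $\frac12<q_*\le\min(s,\frac23)$.
- If $q>\frac23$, the integral up to $p_R$ is $J_3$. We add $J_4$ when $p_R<\frac23$, that is, when $q>2s-\frac43u$. This threshold is at least $\frac23$, and it is below $s$ exactly when $f>0$.
- If $q<\frac23s$, which requires $f>0$, the section ends at $q/u<p_R$. We then subtract $J_5$, because $\phi=\eta$ on the omitted part, where $p\ge q$ and $q<q_*$.

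Hence
$$\begin{aligned}\mathbf E\,\Phi(\phi)={}&6\int_{1/2}^sJ_1\,dq+6\int_{q_*}^sJ_2\,dq+6\,\mathbf I(d>0)\int_{2/3}^s(J_3-J_1-J_2)\,dq\\&+6\,\mathbf I(f>0)\Big(\int_{2s-4u/3}^sJ_4\,dq-\int_{1/2}^{2s/3}J_5\,dq\Big).\end{aligned}\tag{11}$$
Each $J_i$ is a polynomial in $q$, and the four summands are the four terms of $\Theta_3$.

**Step 4: The product $\phi\phi'$.** We first compute $12\iint\phi\phi'$ over $\{p<1,\ q,q'\le s\}$, ignoring the constraints $q,q'\ge up$ until Step 5. The integrand vanishes unless $q,q'>\frac12$. These inequalities force $p<1$, and they force $q,q'\le s$ when $p>\frac12$. The integral is therefore
$$12\iint_{q,q'\le s}\phi_1\phi_1'+12\iint_{\frac12<p<1}(\phi_2\phi_2'-\phi_1\phi_1')+12\iint_{\frac23<p<1}(\phi_3\phi_3'-\phi_2\phi_2').$$
Since $dp\,dq=dq\,dq'/u$, the first integral factorizes and gives the first term of $\Theta_4$.

The other two are sums of integrals (10). Consider a product $(q-\tau)_+^2(q'-\sigma)_+^2$, whose knots $\tau$ and $\sigma$ are at least $\frac12$. Here $\beta-\alpha=2s-up-\tau-\sigma$, which is at most $-(1-s)^2$ at $p=1$. So the product contributes
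$$\frac{(2s-up-\tau-\sigma)_+^6}{15\,(u+d\tau/dp+d\sigma/dp)}$$
evaluated at the lower limit of $p$.

At $p=\frac12$, the products $w_+^2w_+'^2$ cancel. The others have $\beta-\alpha=a_2$ if one factor involves $w$, and $\beta-\alpha=a_1$ otherwise. They give the second and third terms of $\Theta_4$.

At $p=\frac23$, the products $\eta\eta'$ cancel. Those containing neither $\eta$ nor $\eta'$ have $\beta-\alpha=-\frac23(1-s)(2-s)\le0$. The rest give
$$\frac{4\epsilon\,(a_4)_+^6}{15}\Big(\frac2{u-1/2}+\frac1{u+1}-\frac3u\Big),$$
which is the last term of $\Theta_4$.

**Step 5: The central triangle.** It remains to subtract the contribution of the points outside $Q$ that were counted in Step 4, and to add the term of (9) containing $e_+$. Both are supported in the triangle
$$C=\{e,y,y'>0\},\qquad\text{where } e+y+y'=2f .$$
This triangle is empty unless $f>0$, and $\frac12<p<1$ on it. A point of $C$ lies in $Q$ exactly when $e$ is the smallest of $e,y,y'$.

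Put $\chi=\phi-\eta$. Where $y$ is the smallest of the three, $\chi$ vanishes, because there $q\le up\le p$, $q\le\frac23s$ and $q\le s-\frac{up}2\le1-\frac p2$. By symmetry, the total still to be added is
$$48\theta\!\!\iint_{e<\min(y,y')}\!\!e^2(P_2+2\eta+2e^2)-24\!\!\iint_{y'<\min(e,y)}\!\!\eta\eta'+\Big\{96\theta\iint_{e<y'}e^2\chi-24\iint_{y'<e}\eta'\chi\Big\},$$
with all integrals taken within $C$. The first two integrands are polynomials, and they give the first two terms of $\Theta_5$. In the braces, write
$$\chi=2v_+^2-3\theta w_+^2+B\,\mathbf I(p<\tfrac23),\qquad B=3w_+^2-2v_+^2-z_+^2 .$$

For the first two parts of $\chi$, we have $dp\,dq=r^2\,de\,dy'$ and
$$v=\frac{(2-r)(4-2r-r^2)}{4r}-\Big(1-\frac{r^2}2\Big)e-y',\qquad w=w_0-e-y',\qquad w_0=\frac{6-5r}{3r}.$$
Neither $v$ nor $w$ is positive on the side $y=0$ of $C$. In each of the two sectors, let $a=\min(e,y')$ and $b=|e-y'|$, and use
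$$\iint_{a,b>0}a^2(c-ka-lb)_+^2\,da\,db=\frac{c_+^6}{180k^3l}\qquad(k,l>0).$$
This gives the third and fourth terms of $\Theta_5$.

For the last part of $\chi$, let $\delta=\frac23-p>0$, so that $v=w-\frac\delta2$ and $z=w+\delta$. On the line $e=y'$ we have $w=w_0-2e$ and $v=(2s-1)\{1-(s+\frac12)p\}\ge0$. Hence $B=-\frac32\delta^2$ in the sector $y'<e$. In the sector $e<y'$, the integral of $B$ over $q$ is the value on that line of
$$\tfrac13(3w^3-2v^3-z^3)=-\tfrac14\delta^2(6w+\delta).$$
So $B$ contributes only when $r^2<\frac43$, and it then contributes
$$24\int_{r^2/2}^{2/3}e^2\delta^2\{\epsilon e-\theta(6w_0-12e+\delta)\}\,dp .$$
This is the last term of $\Theta_5$, and (7) is proved.

**Step 6: The mean.** For $\theta=0$, (8) gives $1-\mu_{\rm or}=\mathbf EP+2\,\mathbf E\xi'+2\,\mathbf E\phi$. We use the three regions of Step 1, the triangle $\Delta$ of Step 2, and (11) with $\Phi(t)=2t$. They give, respectively,
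$$\begin{aligned}
\mathbf EP&=\frac{[-37,168,-347,348]}{108u}+\frac{u\,[11,-32,29,-8,1]}{16}+\frac{d_-^3\,[2,-3,10,-3]}u,\\
2\,\mathbf E\xi'&=\frac{(1-s)^7}{16(1+s)},\\
2\,\mathbf E\phi&=h^3\{(3r^2-1)h-4-4r\}+\frac{8h^7}{u(1+2s)}+\frac{d_+^3\,[2,-3,10,-3]}u+\frac{32f_+^4}{27u}.
\end{aligned}$$
Adding these gives the first three lines of (4), which completes the derivation. $\blacksquare$
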